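# A Short Proof of Differential Stability for Strongly Convex Optimization Problems with Polyhedric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sokołowski's theorem describes the right-derivative of the solution to a parametric, strongly convex optimization problem on a polyhedric set in Hilbert space. It is derived here from one inequality and the chain rule, without differentiating the projection and without compactness of the state operator. The printed statement omits one term and leaves two differentiability conditions on the data implicit. These are supplied, and examples show that the statement fails without them.

**Résumé**

On donne une preuve courte du théorème de Sokołowski sur la dérivée à droite de la solution d'un problème fortement convexe posé sur un ensemble polyédrique. L'énoncé est complété par un terme omis et par deux hypothèses implicites de dérivabilité. Des exemples justifient ces corrections.

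## 1. Introduction

The main result of Sokołowski's report [9, Theorem 2] concerns a strongly convex problem on a polyhedric set, with data that depend differentiably on a parameter. It characterizes the right-derivative of the optimal solution by a linear variational inequality on a cone. The proof starts from a Lipschitz estimate and uses compactness to turn a weak expansion into a strong one. It then quotes the theorem of Mignot [6] and Haraux [3] on differentiability of the projection, and studies the resulting fixed point equation.

Later treatments use proto-differentiation [1,5] or differentiability of a resolvent [10], which in this setting is again the projection. The simplest proofs known to us, and the closest to ours, work directly with difference quotients. They are due to Heinemann and Sturm [4, Theorems 3.3 and 3.5] and to Christof and Wachsmuth [2, Theorem 2.13], whose frameworks also cover problems not considered here. Both start from a Lipschitz estimate, linearize the operator along the unknown solutions, and pass to a weak limit by lower semicontinuity. Convergence in norm is a further step.

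We evaluate the operator at the test point instead, as in Minty's method [7], and keep the quadratic term given by strong monotonicity. The operator then has to be differentiated only along fixed rays, and no lower semicontinuity argument is needed. Boundedness, convergence in norm, the limit problem and its unique solvability follow from four choices of the test element in a single inequality.

The individual devices are known. The test directions are those of [3,4,6]. Testing with the weak limit itself occurs in [2]. Comparisons of this type are also classical in the approximation of variational inequalities, see e.g. [8]. The contribution is the way they are combined. The differentiability proof uses only two facts from functional analysis: bounded sequences in Hilbert space have weakly convergent subsequences, and closed convex sets are weakly closed.

Section 2 contains the inequality and its consequences.

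Section 3 proves the theorem, with the corrections mentioned in the abstract.

Section 4, which is not needed for the proof, shows that the theorem as literally printed is false and that none of the three corrections can be omitted.

All spaces are real, and limits are in norm unless stated otherwise.

## 2. Right-Derivatives of Solutions to Variational Inequalities

Let $K$ be a nonempty, closed and convex subset of a Hilbert space $H$, and let $P_K$ be the projection onto $K$. For $u\in K$ put

$$C_K(u)=\{v\in H\mid u+\varepsilon v\in K\ \text{ for some }\varepsilon>0\}. \tag{2.1}$$

This is a convex cone. If $v\in C_K(u)$, then by convexity $u+\varepsilon v\in K$ for all small $\varepsilon>0$. For $g\in H$ put

$$R(u,g)=\{v\in C_K(u)\mid (g,v)=0\},\qquad S(u,g)=\{v\in \overline{C_K(u)}\mid (g,v)=0\}. \tag{2.2}$$

When $u=P_K(f)$ and $g=u-f$, these cones are written $R_K(f)$ and $S_K(f)$.

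**Definition 1** [3,6]

$K$ is *polyhedric* if $R_K(f)$ is dense in $S_K(f)$ for every $f\in H$.

Let $A_\varepsilon:K\to H$, $0\le\varepsilon<\varepsilon_0$, be mappings such that, for some $\sigma>0$,

$$(A_\varepsilon(v)-A_\varepsilon(w),v-w)\ge\sigma\|v-w\|^2,\qquad\forall v,w\in K, \tag{2.3}$$

and let $u_\varepsilon$ satisfy

$$u_\varepsilon\in K,\qquad (A_\varepsilon(u_\varepsilon),w-u_\varepsilon)\ge0,\qquad\forall w\in K. \tag{2.4}$$

We abbreviate

$$u=u_0,\quad g=A_0(u),\quad R=R(u,g),\quad S=S(u,g),\quad d_\varepsilon=(u_\varepsilon-u)/\varepsilon .$$

**Proposition 1**

Assume (2.3), (2.4), and that $R$ is dense in $S$. Assume also that there is a continuous mapping $B:S\to H$ such that, for each fixed $v\in R$,

$$B_\varepsilon(v):=\frac{A_\varepsilon(u+\varepsilon v)-g}{\varepsilon}\longrightarrow B(v)\qquad\text{as }\varepsilon\downarrow0. \tag{2.5}$$

Then $d_\varepsilon$ converges in norm as $\varepsilon\downarrow0$, and its limit is the unique solution of

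$$q\in S,\qquad (B(q),w-q)\ge0,\qquad\forall w\in S. \tag{2.6}$$

*Proof:*

Fix $v\in R$. For small $\varepsilon>0$ the point $w=u+\varepsilon v$ lies in $K$, and (2.3), (2.4) give

$$\sigma\|w-u_\varepsilon\|^2\le(A_\varepsilon(w),w-u_\varepsilon).$$

Here $w-u_\varepsilon=\varepsilon(v-d_\varepsilon)$, $A_\varepsilon(w)=g+\varepsilon B_\varepsilon(v)$ and $(g,v)=0$. Division by $\varepsilon^2$ yields

$$\boxed{\ \sigma\|v-d_\varepsilon\|^2+\frac1\varepsilon(g,d_\varepsilon)\le(B_\varepsilon(v),v-d_\varepsilon).\ } \tag{2.7}$$

Both terms on the left are nonnegative, the second by (2.4) for the unperturbed problem.

Take $v=0$. Then (2.7) gives

$$\|d_\varepsilon\|\le\|B_\varepsilon(0)\|/\sigma,\qquad 0\le(g,d_\varepsilon)\le\varepsilon\|B_\varepsilon(0)\|^2/\sigma .$$

Thus $d_\varepsilon$ stays bounded and $(g,d_\varepsilon)\to0$. Moreover $d_\varepsilon\in C_K(u)$. Hence every sequence $\varepsilon_n\downarrow0$ has a subsequence along which $d_{\varepsilon_n}$ converges weakly to some $q\in S$.

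Along this subsequence, drop the second term of (2.7) and use (2.5). For every $v\in R$ we obtain

$$\sigma\limsup_{n\to\infty}\|v-d_{\varepsilon_n}\|^2\le(B(v),v-q). \tag{2.8}$$

Both sides are continuous in $v$, because $B$ is continuous and $v\mapsto\limsup_n\|v-d_{\varepsilon_n}\|$ is finite and 1-Lipschitz. By density, (2.8) holds for every $v\in S$. We make three further choices of $v$.

(a) For $v=q$, (2.8) shows that $d_{\varepsilon_n}\to q$ in norm.

(b) For $v=q+s(w-q)$, with $w\in S$ and $0<s\le1$, it gives $(B(q+s(w-q)),w-q)\ge0$. Letting $s\downarrow0$ proves (2.6).

(c) For $v=\tilde q$, any solution of (2.6), it gives $\sigma\|\tilde q-q\|^2\le(B(\tilde q),\tilde q-q)\le0$. Hence $\tilde q=q$.

So (2.6) has exactly one solution, and every sequence $\varepsilon_n\downarrow0$ has a subsequence along which $d_{\varepsilon_n}$ tends to it in norm. Therefore $d_\varepsilon\to q$.

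q.e.d.

**Remark 1**

Let $f(\cdot)$ be right-differentiable at $0$ and let $K$ be polyhedric. Take $A_\varepsilon(v)=v-f(\varepsilon)$, so that $B(v)=v-f'(0)$. Proposition 1 then says that $P_K(f(\varepsilon))$ has the right-derivative $P_{S_K(f(0))}(f'(0))$ at $0$. Thus the Mignot–Haraux theorem, quoted in [9] as Theorem 1, is a special case.

## 3. The Parametric Optimization Problem

Let $Y$ be a second Hilbert space, identified with its dual, and let $\alpha>0$. For $\tau\in[0,\delta)$ let $L_\tau\in L(H;Y)$ and $z_\tau\in H$, and let $I_\tau:Y\to\mathbb R$ be continuously differentiable with gradient $DI_\tau$. The problem studied in [9] is

$$(P_\tau)\qquad\text{minimize }\ J_\tau(v)=I_\tau(L_\tau v)+\frac\alpha2\|v-z_\tau\|^2\ \text{ over }v\in K.$$

We keep the standing assumption [9, (3.8)].

**(A1)** There is $\sigma>0$ such that, for all $\tau\in[0,\delta)$ and $v,w\in H$,

$$(L_\tau^*DI_\tau(L_\tau v)-L_\tau^*DI_\tau(L_\tau w),v-w)+\alpha\|v-w\|^2\ge\sigma\|v-w\|^2 .$$

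Then $J_\tau$ is continuous and strongly convex. Hence $(P_\tau)$ has a unique solution $u_\tau$, characterized by $(DJ_\tau(u_\tau),w-u_\tau)\ge0$ for all $w\in K$. With the notation

$$y_\tau=L_\tau u_\tau,\qquad p_\tau=DI_\tau(y_\tau),\qquad F_\tau=z_\tau-\frac1\alpha L_\tau^*p_\tau, \tag{3.1}$$

this condition reads $u_\tau=P_K(F_\tau)$.

The remaining assumptions concern only the value of $\tau$ at which we differentiate. Limits are taken as $\varepsilon\downarrow0$.

**(A2)** $\|L_{\tau+\varepsilon}-L_\tau\|\to0$, and there are $L'_\tau\in L(H;Y)$ and $z'_\tau\in H$ such that

$$\frac{L_{\tau+\varepsilon}v-L_\tau v}{\varepsilon}\to L'_\tau v\quad\forall v\in H,\qquad\frac{z_{\tau+\varepsilon}-z_\tau}{\varepsilon}\to z'_\tau .$$

**(A3)** $(L^*_{\tau+\varepsilon}p_\tau-L^*_\tau p_\tau)/\varepsilon\to(L'_\tau)^*p_\tau$.

**(A4)** There are $D^2I_\tau(y_\tau;\cdot)\in L(Y;Y)$ and $m_\tau\in Y$ such that, whenever $k_\varepsilon\to k$ in $Y$,

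$$\frac{DI_{\tau+\varepsilon}(y_\tau+\varepsilon k_\varepsilon)-p_\tau}{\varepsilon}\to D^2I_\tau(y_\tau;k)+m_\tau .$$

Condition (A2) is contained in the hypotheses of [9]. Conditions (A3) and (A4), the latter with $m_\tau=0$, are the differentiation rules used there without mention to obtain [9, (3.19), (3.20)].

Condition (A3) holds if $L_\tau$ is right-differentiable in operator norm. Condition (A4) holds if $(t,y)\mapsto DI_t(y)$ is Fréchet differentiable at $(\tau,y_\tau)$, and $m_\tau$ is then its partial derivative in $t$. It holds with $m_\tau=0$ if $I_\tau=I$ does not depend on the parameter and $DI$ is locally Lipschitz and Gâteaux differentiable.

Define

$$b_\tau(v,w)=\frac1\alpha\big(L_\tau^*D^2I_\tau(y_\tau;L_\tau v),w\big)+(v,w), \tag{3.2}$$

$$\eta_\tau=z'_\tau-\frac1\alpha(L'_\tau)^*p_\tau-\frac1\alpha L_\tau^*D^2I_\tau(y_\tau;L'_\tau u_\tau)-\frac1\alpha L_\tau^*m_\tau . \tag{3.3}$$

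These agree with [9, (3.24), (3.25)], except that the last term of (3.3) is missing there.

**Theorem 1**

Let $K$ be polyhedric and let (A1) hold. At every $\tau\in[0,\delta)$ where (A2)–(A4) hold, the right-derivative

$$q_\tau=\lim_{\varepsilon\downarrow0}\,(u_{\tau+\varepsilon}-u_\tau)/\varepsilon$$

exists in the norm of $H$. It is the unique solution of

$$q_\tau\in S_K(F_\tau),\qquad b_\tau(q_\tau,w-q_\tau)\ge(\eta_\tau,w-q_\tau),\qquad\forall w\in S_K(F_\tau). \tag{3.4}$$

*Proof:*

We apply Proposition 1 to $A_\varepsilon=\frac1\alpha DJ_{\tau+\varepsilon}$ and the solutions $u_{\tau+\varepsilon}$. Condition (2.3) is (A1), with constant $\sigma/\alpha$, and (2.4) is the optimality condition. Since $g=u_\tau-F_\tau$ and $u_\tau=P_K(F_\tau)$, we have $S=S_K(F_\tau)$, and $R$ is dense in $S$ by polyhedricity.

Condition (2.5) is the chain rule. Fix $v\in H$. By (A2),

$$L_{\tau+\varepsilon}(u_\tau+\varepsilon v)=y_\tau+\varepsilon k_\varepsilon,\qquad k_\varepsilon\to L'_\tau u_\tau+L_\tau v .$$

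By (A4),

$$DI_{\tau+\varepsilon}(y_\tau+\varepsilon k_\varepsilon)=p_\tau+\varepsilon\pi_\varepsilon,\qquad\pi_\varepsilon\to D^2I_\tau(y_\tau;L'_\tau u_\tau+L_\tau v)+m_\tau .$$

Therefore

$$B_\varepsilon(v)=\frac1\alpha\Big[\frac{L^*_{\tau+\varepsilon}p_\tau-L^*_\tau p_\tau}{\varepsilon}+L^*_{\tau+\varepsilon}\pi_\varepsilon\Big]+v-\frac{z_{\tau+\varepsilon}-z_\tau}{\varepsilon}.$$

By (A2) and (A3), this tends to

$$B(v)=v+\frac1\alpha L_\tau^*D^2I_\tau(y_\tau;L_\tau v)-\eta_\tau . \tag{3.5}$$

The mapping $B$ is continuous, and $(B(v),w)=b_\tau(v,w)-(\eta_\tau,w)$. Hence (2.6) is (3.4).

q.e.d.

**Remark 2**

Several hypotheses of [9] have not been used. Condition (H1) of [9] makes $L_\tau$ send weakly null sequences to null sequences, so it forces $L_\tau$ to be compact. Here $L_\tau$ may be the identity of an infinite-dimensional space. The Lipschitz bounds [9, (3.9)–(3.11)] are not required. Coercivity of $b_\tau$, hypothesis (ii) of [9, Theorem 2], need not be assumed separately.

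**Remark 3**

Proposition 1 also covers any situation in which the expansions used in [9] are valid for reasons other than (A3) and (A4). They assert two things:

- the quotients $d_\varepsilon=(u_{\tau+\varepsilon}-u_\tau)/\varepsilon$ are bounded;
- if $d_{\varepsilon_n}\to q$ weakly, with $\varepsilon_n\downarrow0$, then $(F_{\tau+\varepsilon_n}-F_\tau)/\varepsilon_n\to q-B(q)$, where $B$ is given by (3.5) with $m_\tau=0$.

The second assertion is [9, (3.19), (3.20)], once the misprinted sign of $L_\tau q_\tau$ is corrected.

Proposition 1 and its proof are unchanged if $\varepsilon$ runs only through $0$ and the numbers $\varepsilon_n$. Apply it to $A_\varepsilon(v)=v-F_{\tau+\varepsilon}$, whose limit mapping in (2.5) is $v\mapsto v-q+B(q)$. It shows that $d_{\varepsilon_n}$ converges in norm, necessarily to $q$, and that $q$ solves (3.4). The coercivity of $b_\tau$ assumed in [9] makes this solution unique, so the whole family $d_\varepsilon$ converges to it.

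## 4. Examples Concerning the Assumptions

Besides (A1), polyhedricity of $K$, and continuity and uniform coercivity of $b_\tau$, the hypotheses listed in [9] are as follows.

**(S1)** If $(v_\varepsilon-v_0)/\varepsilon\to v'$ weakly in $H$, then $(L_{\tau+\varepsilon}v_\varepsilon-L_\tau v_0)/\varepsilon\to L'_\tau v_0+L_\tau v'$ in norm.

**(S2)** Each $DI_\tau$ is continuously differentiable. Both $z_\tau$ and $I_\tau(y)$, for fixed $y$, are right-differentiable in $\tau$.

**(S3)** For some constant $C$ and all $\tau,t,v,y$,

$$\|DI_\tau(L_\tau v)-DI_\tau(L_tv)\|\le C\|L_\tau v-L_tv\|,\qquad\|L_\tau-L_t\|\le C|\tau-t|,$$

$$\|DI_\tau(y)-DI_t(y)\|\le C|\tau-t|\,\|y\|,\qquad\|z_\tau-z_t\|\le C|\tau-t| .$$

All these hypotheses hold in each of the following examples.

**Example 1** (the term containing $m_\tau$)

Let $H=Y=K=\mathbb R$, $\alpha=L_\tau=z_\tau=1$ and $I_\tau(y)=\tau y^2/2$. Then $u_\tau=1/(1+\tau)$, so $q_0=-1$. This agrees with Theorem 1, since $m_0=1$. Without the last term of (3.3), inequality (3.4) would give $q_0=0$.

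**Example 2** (condition (A4))

Keep $H,Y,K,\alpha,L_\tau,z_\tau$ as in Example 1, and let $\delta=1/2$. Choose a smooth function $\phi$ supported in $(-1,1)$, with $|\phi''|\le1/2$ and $\phi'(0)\ne0$. Put $I_0=0$ and

$$I_\tau(y)=\tau^2\sin(\log\tau)\,\phi(s),\qquad s=(y-1)/\tau,\quad\tau>0 .$$

Then $|D^2I_\tau|\le1/2$, which gives (A1) and the conditions on $b_\tau$. Conditions (S1) and (S2) are immediate. For $\tau>0$,

$$\partial_\tau DI_\tau(y)=\big(\sin(\log\tau)+\cos(\log\tau)\big)\phi'(s)-\sin(\log\tau)\,s\,\phi''(s).$$

This expression is bounded and vanishes for $|y|\le1/2$. Since also $DI_\tau\to0$ as $\tau\downarrow0$, (S3) follows.

We have $u_0=1$, and $d=(u_\tau-1)/\tau$ is the unique root of

$$d+\sin(\log\tau)\,\phi'(d)=0 .$$

This root is $0$ when $\sin(\log\tau)=0$, and it is a fixed nonzero number when $\sin(\log\tau)=1$. Hence $u_\tau$ has no right-derivative at $0$, although (A1)–(A3) hold.

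**Example 3** (condition (A3))

Let $H=L^2(0,1)$ and $K=\{v\in H\mid v\ge0\text{ a.e.}\}$. We recall why $K$ is polyhedric. For $f\in H$ we have $u=P_K(f)=\max\{f,0\}$, and $g=u-f$ vanishes outside $\{u=0\}$. Any $v\in S_K(f)$ is nonnegative on $\{u=0\}$, so $v_n=\max\{v,-nu\}$ equals $v$ there. Thus $v_n\in R_K(f)$, and $v_n\to v$ by dominated convergence.

Let $r_0,r_1,\dots$ be the Rademacher functions, which are orthonormal and take the values $\pm1$. Put $\ell_0=0$ and $\ell_{2^{-n}}=2^{-n}r_n$, and let $\ell_\tau$ be affine in $\tau$ on each interval $[2^{-n-1},2^{-n}]$. Then $\tau\mapsto\ell_\tau$ is 3-Lipschitz on $[0,1]$. On the $n$-th interval, $\ell_\tau/\tau$ is a convex combination of $r_n$ and $r_{n+1}$. Hence $\ell_\tau/\tau\to0$ weakly as $\tau\downarrow0$.

Take

$$Y=\mathbb R,\quad\alpha=\delta=1,\quad z_\tau=0,\quad I_\tau(y)=-y,\quad L_\tau v=(\ell_\tau,v).$$

Then $b_\tau$ is the scalar product, and (A1), (A4), (S2), (S3) hold. For $\tau>0$, (S1) holds because $\ell_\tau$ is right-differentiable in norm. At $\tau=0$ it holds with $L'_0=0$: the elements $v_\varepsilon$ in (S1) converge to $v_0$ in norm, so $(\ell_\varepsilon/\varepsilon,v_\varepsilon)\to0$. In particular (A2) holds.

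Here $\eta_0=0$, so the solution of (3.4) at $\tau=0$ is $0$. However $u_\tau=\max\{\ell_\tau,0\}$, and for $\varepsilon=2^{-n}$,

$$(u_\varepsilon-u_0)/\varepsilon=(1+r_n)/2 .$$

These quotients converge weakly to $1/2$ and do not converge in norm. Without (A3), the conclusion therefore fails even in the weak sense.
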